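# A LEAVE-ONE-OUT PROOF OF THE CONVERGENCE RATE FOR INDIVIDUALIZED TREATMENT RULES WITH FUNCTIONAL PREDICTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treatment decisions in precision medicine may depend on a whole curve or image recorded for each patient. Fan, Lv and Shi proved a convergence rate for a reproducing kernel estimator of the best treatment rule in this setting. We give a short, self-contained proof of their theorem under the same assumptions. The proof adds one observation to the sample and studies a single scalar, the leverage of that observation. It needs no deviation estimate for the empirical covariance operator. The same argument permits a smaller regularization parameter, and so gives a faster rate, when the regularity index is below $1/2$.

*2020 Mathematics Subject Classification.* Primary: 68T05; Secondary: 62R10.

*Key words and phrases.* Individualized treatment rules, functional linear regression, leave-one-out, leverage, bounded kurtosis.

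## 1. Introduction

An individualized treatment rule (ITR) uses the measurements taken on a patient to choose among treatments. D-learning [8] estimates the best rule by regressing a signed outcome on these measurements. Fan, Lv and Shi [1] analyzed this method for functional predictors, with a penalty from a reproducing kernel Hilbert space (RKHS). Our purpose is to simplify the proof of their main result, [1, Theorem 1.2].

We work in their model. Let $\mathcal T$ be a compact Euclidean set, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal T)$. The predictor $X$ is a centered random element of $L^2(\mathcal T)$ with $\mathbb E\|X\|^2<\infty$. The treatment $A$ is uniform on $\{-1,1\}$ and independent of $X$. The outcome is
$$
Y=\langle\mu_0,X\rangle+\langle\beta_0,X\rangle A+\epsilon, \tag{1}
$$
where $\mu_0,\beta_0\in L^2(\mathcal T)$ and the centered noise $\epsilon$ is independent of $(X,A)$. A rule $d$ with values in $\{-1,1\}$ has risk $\mathcal R(d)=\mathbb E[Y\mid A\ne d(X)]$. The best rule is $d^*=\operatorname{sign}(\eta_0)$, where $\eta_0=\langle\beta_0,\cdot\rangle$ and $\operatorname{sign}(0)=1$.

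Let $H_K$ be the RKHS of a continuous positive semi-definite kernel $K$ on $\mathcal T$. Given independent copies $\mathbf z=\{(x_i,a_i,y_i)\}_{i=1}^n$ of $(X,A,Y)$ and $\lambda>0$, the estimated rule is $\operatorname{sign}(\hat\eta)$, where $\hat\eta=\langle\hat\beta,\cdot\rangle$ and
$$
\hat\beta=\arg\min_{\beta\in H_K}\Big\{\frac1n\sum_{i=1}^n\big(\langle\beta,x_i\rangle-a_iy_i\big)^2+\lambda\|\beta\|_K^2\Big\}. \tag{2}
$$

Write $f\otimes f$ for the operator $\langle f,\cdot\rangle f$. Let $L_K$ be the integral operator with kernel $K$, let $L_C=\mathbb E[X\otimes X]$, and put
$$
T_0=L_K^{1/2}L_CL_K^{1/2},\qquad T_1=L_C^{1/2}L_KL_C^{1/2}.
$$
All four operators are compact and positive. Since $\mathbb E[AY\mid X]=\eta_0(X)$, the least squares risk $\mathcal E(\beta)=\mathbb E(\langle\beta,X\rangle-AY)^2$ satisfies
$$
\mathcal E(\beta)-\mathcal E(\beta_0)=\mathbb E\langle\beta-\beta_0,X\rangle^2=\|L_C^{1/2}(\beta-\beta_0)\|^2. \tag{3}
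$$

A margin condition links the two risks. This step is known ([9] and [1, Theorem 1.1]), and we include the usual argument for completeness.

**Assumption 1.** For some $C_0>0$ and $\gamma\ge0$, we have $\mathbb P\{0<|\eta_0(X)|\le C_0t\}\le t^\gamma$ for all $t>0$.

**Theorem 1.1.** *Under Assumption 1, every $\eta=\langle\beta,\cdot\rangle$ with $\beta\in L^2(\mathcal T)$ satisfies*
$$
\mathcal R(\operatorname{sign}(\eta))-\mathcal R(d^*)\le4C_0^{-\frac{\gamma}{2+\gamma}}\big(\mathcal E(\beta)-\mathcal E(\beta_0)\big)^{\frac{1+\gamma}{2+\gamma}}.
$$

*Proof.* By (1), $\mathcal R(d)=-\mathbb E[\eta_0(X)d(X)]$. The left side is therefore the integral of $2|\eta_0(X)|$ over the event where $\eta(X)$ and $\eta_0(X)$ have different signs. On that event $|\eta_0|\le|\eta-\eta_0|$. Put $r=\mathcal E(\beta)-\mathcal E(\beta_0)$. Splitting at $|\eta_0|=C_0t$ bounds the integral by $2C_0t^{1+\gamma}+2r/(C_0t)$. Take $t=(r/C_0^2)^{1/(2+\gamma)}$, or let $t\to0$ if $r=0$. $\square$

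The remaining assumptions of [1] concern moments, regularity and capacity.

**Assumption 2.** We have $\|L_C^{1/2}\mu_0\|\le c_0$, $\mathbb E\epsilon^4\le c_1$ and
$$
\mathbb E\langle X,f\rangle^4\le c_2\big(\mathbb E\langle X,f\rangle^2\big)^2\quad\text{for all }f\in L^2(\mathcal T). \tag{4}
$$

**Assumption 3.** There are $\theta\in(0,\frac12]$ and $\gamma_0\in L^2(\mathcal T)$ with $L_C^{1/2}\beta_0=T_1^\theta\gamma_0$.

**Assumption 4.** There are $\alpha,c_3>0$ such that
$$
\mathcal N(\lambda):=\operatorname{Tr}\big((\lambda I+T_0)^{-1}T_0\big)\le c_3\lambda^{-\frac1{2\alpha}}\quad\text{for }0<\lambda\le1.
$$

**Theorem 1.2.** *Let Assumptions 2, 3 and 4 hold. There is a constant $c$ such that the following statements hold for all $n\ge1$ and $0<\delta<1$.*

(a) *If $\lambda=n^{-\frac{6\alpha}{4\alpha\theta+4\alpha+3}}$, then with probability at least $1-\delta$,*
$$
\mathcal E(\hat\beta)-\mathcal E(\beta_0)\le c\,\delta^{-3}n^{-\frac{12\alpha\theta}{4\alpha\theta+4\alpha+3}}. \tag{5}
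$$
*Under Assumption 1, on the same event,*
$$
\mathcal R(\operatorname{sign}(\hat\eta))-\mathcal R(d^*)\le4C_0^{-\frac{\gamma}{2+\gamma}}\Big(c\,\delta^{-3}n^{-\frac{12\alpha\theta}{4\alpha\theta+4\alpha+3}}\Big)^{\frac{1+\gamma}{2+\gamma}}. \tag{6}
$$

(b) *If $\lambda=n^{-b}$ with $0<b\le\frac{2\alpha}{4\alpha\theta+1}$, and $n^{2\theta b}\ge16c_2c_3/\delta$, then with probability at least $1-\delta$,*
$$
\mathcal E(\hat\beta)-\mathcal E(\beta_0)\le c\,\delta^{-1}n^{-2\theta b}.
$$

**Remark 1.** Part (a) is [1, Theorem 1.2], together with the dependence on $\delta$ obtained in its proof. Several formulas are corrupted in the copy of [1] available to us, so we have stated them in the form its proofs use. The value of $\lambda$ in (a) balances $\lambda^\theta$ against the last term, $\mathcal N(\lambda)^{3/2}\lambda^{-1}n^{-3/2}$, of [1, (23)]. Assumption 3 involves $T_1$, as in the proof of [1, Proposition 2] and in [3, Assumption 1].

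**Remark 2.** The largest $b$ in part (b) gives the rate $n^{-4\alpha\theta/(4\alpha\theta+1)}$. This equals the rate in (5) for $\theta=\frac12$ and is faster for $\theta<\frac12$. It has the order of the minimax lower bound for functional linear regression when the eigenvalues of $T_0$ are of order $j^{-2\alpha}$ [3, Theorem 1].

The proof in [1] compares the empirical and population resolvents through a second order expansion. This produces three sample error terms, which are controlled by deviation bounds for a random vector and a random Hilbert–Schmidt operator. Liu and Shi [3] develop the operator method further for noise independent of $X$. Under (4), their Theorem 2 reaches the minimax rate for $\theta>1/(4\alpha)$. Oliveira [7] uses (4) in a PAC-Bayesian lower bound for sample covariance matrices, and remarks that his analysis can be adapted to ridge regression. We therefore make no priority claim for the rate in part (b).

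The closest elementary argument is the exchangeability proof of Mourtada and Rosasco [4]. It assumes bounded predictors, bounded conditional noise variance and a target in the hypothesis space. All three can fail here. Our Proposition 1 adapts the leave-one-out computation of Forster and Warmuth [2]; see [5], and [6, Section 3.3] for ridge versions. Those works modify the predictor to control its error at points of high leverage. Our contribution is Steps 2 and 3 of Proposition 3, which show in a few lines that under (4) no modification is needed and the noise may be unbounded.

## 2. Preliminaries

Put $u_i=L_K^{1/2}x_i$ and $v_i=a_iy_i$. Then $\hat\beta=L_K^{1/2}\hat f$, where $\hat f$ minimizes
$$
\sum_{i=1}^n\big(v_i-\langle f,u_i\rangle\big)^2+n\lambda\|f\|^2 \tag{7}
$$
over $L^2(\mathcal T)$. Indeed, (2) and (7) are ridge problems with the same Gram matrix $(\langle x_i,L_Kx_j\rangle)_{i,j}$. Their solutions are thus $\sum_is_iL_Kx_i$ and $\sum_is_iu_i$, with the same coefficients $s_i$.

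Draw one more independent observation $(x,a,y)$, and write $u=u_{n+1}=L_K^{1/2}x$ and $v=v_{n+1}=ay$. The noise and the prediction error at this point are
$$
\xi=v-\langle\beta_0,x\rangle,\qquad e=\langle\hat\beta-\beta_0,x\rangle .
$$
The pair $(x,\xi)$ has the law of $\big(X,A(\langle\mu_0,X\rangle+\epsilon)\big)$. Under Assumption 2, which is in force from now on, it follows that
$$
\mathbb E[\xi\mid\mathbf z,x]=0,\qquad(\mathbb E\xi^4)^{1/4}\le\sigma:=c_2^{1/4}c_0+c_1^{1/4}. \tag{8}
$$

Let $f_+$ minimize (7) with the sum extended to $n+1$ and the penalty unchanged. With
$$
G=n\lambda I+\sum_{i=1}^nu_i\otimes u_i,\qquad G_+=G+u\otimes u,
$$
the normal equations are $G\hat f=\sum_{i\le n}v_iu_i$ and $G_+f_+=\sum_{i\le n+1}v_iu_i$. Define
$$
h=\langle G_+^{-1}u,u\rangle,\qquad q=\langle G^{-1}u,u\rangle .
$$
The number $h$ is the *leverage* of the new observation.

We need two classical identities. First, $G_+G^{-1}u=(1+q)u$ gives
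$$
q=h+hq,\qquad\text{so that}\qquad0\le h\le\min\{1,q\}. \tag{9}
$$
Second, the normal equations give $f_+-\hat f=(v-\langle\hat f,u\rangle)G_+^{-1}u$. Taking the inner product with $u$ yields
$$
v-\langle f_+,u\rangle=(1-h)\big(v-\langle\hat f,u\rangle\big)=(1-h)(\xi-e). \tag{10}
$$

The left side of (10) is a training residual, so the minimizing property of $f_+$ controls it. This gives the error decomposition.

**Proposition 1.** *Let $\mathcal D(\lambda)=\inf_{f\in L^2(\mathcal T)}\big\{\|L_C^{1/2}(L_K^{1/2}f-\beta_0)\|^2+\lambda\|f\|^2\big\}$. Then*
$$
\mathbb E\big[(1-h)^2e^2\big]\le\mathcal D(\lambda)+2\,\mathbb E[h\xi^2]. \tag{11}
$$

*Proof.* The $n+1$ residuals of $f_+$ have the same law. Hence, for every fixed $f$,
$$
\mathbb E\big(v-\langle f_+,u\rangle\big)^2=\frac1{n+1}\mathbb E\sum_{i=1}^{n+1}\big(v_i-\langle f_+,u_i\rangle\big)^2\le\mathbb E\big(v-\langle f,u\rangle\big)^2+\lambda\|f\|^2 .
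$$
By (3), the infimum of the right side is $\mathbb E\xi^2+\mathcal D(\lambda)$. Since $h$ and $e$ depend only on $(\mathbf z,x)$, (8) and (10) show that the left side equals $\mathbb E[(1-h)^2(\xi^2+e^2)]$. Now use $1-(1-h)^2\le2h$. $\square$

## 3. Error analysis

We begin with the deterministic term in (11). Its estimate is the standard one for Tikhonov regularization.

**Proposition 2.** *Under Assumption 3, $\mathcal D(\lambda)\le\|\gamma_0\|^2\lambda^{2\theta}$.*

*Proof.* Take $w=(\lambda I+T_1)^{-1}L_C^{1/2}\beta_0$ and $f=L_K^{1/2}L_C^{1/2}w$. Then $L_C^{1/2}(L_K^{1/2}f-\beta_0)=-\lambda w$ and $\|f\|^2=\langle T_1w,w\rangle$. Therefore
$$
\mathcal D(\lambda)\le\lambda\langle(\lambda I+T_1)w,w\rangle=\lambda\langle(\lambda I+T_1)^{-1}T_1^{2\theta}\gamma_0,\gamma_0\rangle\le\lambda^{2\theta}\|\gamma_0\|^2,
$$
because $\lambda^{1-2\theta}t^{2\theta}\le\lambda+t$ for $t\ge0$. $\square$

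It remains to bound $\mathbb E[h\xi^2]$ and to remove the weight $(1-h)^2$ from (11). One estimate of the leverage does both.

**Proposition 3.** *Under Assumption 2, let $\lambda>0$ and $0<\delta<1$ satisfy $\delta\ge16c_2\mathcal N(\lambda)/n$. Then with probability at least $1-\delta$,*
$$
\mathcal E(\hat\beta)-\mathcal E(\beta_0)\le\frac4\delta\Big(\mathcal D(\lambda)+4\sqrt{c_2}\,\sigma^2\,\frac{\mathcal N(\lambda)}n\Big). \tag{12}
$$

*Proof.* Write $\mathbb E_*=\mathbb E[\,\cdot\mid\mathbf z]$ and $\|Z\|_*=(\mathbb E_*Z^2)^{1/2}$. Put $\kappa=\sqrt{c_2}$ and $\tau=\|h\|_*$.

**Step 1.** *The mean leverage satisfies $\mathbb Eh\le\mathcal N(\lambda)/n$* (compare [4, Lemma 2]). Let $\{\phi_j\}$ be an orthonormal basis of eigenvectors of $T_0=\mathbb E[u\otimes u]$, with eigenvalues $\lambda_j\ge0$. By symmetry of the $n+1$ observations,
$$
(n+1)\mathbb Eh=\mathbb E\operatorname{Tr}\big(G_+^{-1}(G_+-n\lambda I)\big)=\sum_j\big(1-n\lambda\,\mathbb E\langle G_+^{-1}\phi_j,\phi_j\rangle\big),
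$$
where the operator under the trace is positive and of finite rank. The Cauchy–Schwarz inequality, applied to $1=\mathbb E\langle G_+^{1/2}\phi_j,G_+^{-1/2}\phi_j\rangle$, gives
$$
\mathbb E\langle G_+^{-1}\phi_j,\phi_j\rangle\ge\frac1{\mathbb E\langle G_+\phi_j,\phi_j\rangle}=\frac1{n\lambda+(n+1)\lambda_j}.
$$
Hence $\mathbb Eh\le\sum_j\lambda_j/(n\lambda+(n+1)\lambda_j)\le\mathcal N(\lambda)/n$.

**Step 2.** *The leverage satisfies $\tau\le2\kappa\,\mathbb E_*h$.* Given $\mathbf z$, the variable $q=\sum_j\langle x,L_K^{1/2}G^{-1/2}\phi_j\rangle^2$ is a sum of squares of linear functionals of $x$. It is integrable because $q\le\|u\|^2/(n\lambda)$. The triangle inequality and (4) give $\|q\|_*\le\kappa\,\mathbb E_*q<\infty$. Inserting $q=h+hq$ and using the Cauchy–Schwarz inequality, we get
$$
\|q\|_*\le\kappa\big(\mathbb E_*h+\tau\|q\|_*\big).
$$
By (9), $\tau\le\|q\|_*$, so we may suppose $\|q\|_*>0$. Multiply by $\tau/\|q\|_*\le1$ and use $h^2\le h$ to obtain
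$$
\tau\le\kappa\big(\mathbb E_*h+\tau^2\big)\le2\kappa\,\mathbb E_*h .
$$
With Step 1, this yields
$$
\mathbb E\tau\le2\kappa\,\mathcal N(\lambda)/n. \tag{13}
$$

**Step 3.** *Removal of the weight.* Let $\Delta=\mathcal E(\hat\beta)-\mathcal E(\beta_0)=\mathbb E_*e^2$ and $W=\mathbb E_*[(1-h)^2e^2]$. The Cauchy–Schwarz inequality, with (4) and (8), gives $\mathbb E_*[he^2]\le\kappa\tau\Delta$ and $\mathbb E_*[h\xi^2]\le\sigma^2\tau$. From $(1-h)^2\ge1-2h$ and Proposition 1, respectively, we conclude that
$$
W\ge(1-2\kappa\tau)\Delta,\qquad\mathbb EW\le\mathcal D(\lambda)+2\sigma^2\,\mathbb E\tau .
$$
By Markov's inequality and (13), each of the events $\{\tau>1/(4\kappa)\}$ and $\{W>2\,\mathbb EW/\delta\}$ has probability at most $\delta/2$. Outside them, $\Delta\le2W\le4\,\mathbb EW/\delta$. Together with (13), this proves (12). $\square$

**Proof of Theorem 1.2.** Let $\lambda=n^{-b}$ with $0<b\le2\alpha/(4\alpha\theta+1)$. Assumption 4 gives
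$$
\mathcal N(\lambda)/n\le c_3\lambda^s,\qquad\text{where }s=\frac1b-\frac1{2\alpha}\ge2\theta .
$$
If $\delta\ge16c_2c_3\lambda^s$, Propositions 2 and 3 show that with probability at least $1-\delta$,
$$
\Delta\le4\big(\|\gamma_0\|^2+4\sqrt{c_2}\,c_3\sigma^2\big)\,\delta^{-1}\lambda^{2\theta}. \tag{14}
$$
This proves (b).

In (a) we have $s=\frac23(1+\theta)\ge\theta+\frac12\ge2\theta$. Thus (14) gives (5) unless $\delta<16c_2c_3\lambda^{\theta+1/2}$. For such small $\delta$ a crude bound suffices. Comparing $\hat f$ with $0$ in (7) gives $\mathbb E\|\hat f\|^2\le\mathbb EY^2/\lambda$. By (3), $\mathbb E\Delta\le c'/\lambda$ with $c'=2\|T_0\|\,\mathbb EY^2+2\|L_C^{1/2}\beta_0\|^2$. So with probability at least $1-\delta$,
$$
\Delta\le\frac{c'}{\delta\lambda}\le c'(16c_2c_3)^2\,\delta^{-3}\lambda^{2\theta}.
$$
This completes the proof of (5), and Theorem 1.1 turns (5) into (6). $\square$

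## 4. Discussions

The theorem of Fan, Lv and Shi follows from the training error comparison (11) and the leverage bound (13). Bias and variance are handled together in (11), and the probabilistic tools are symmetry and the triangle, Cauchy–Schwarz and Markov inequalities. The polar decomposition, the resolvent expansion and both Hilbert space deviation bounds of [1] are no longer needed. The noise enters only through (8), so the main effect $\langle\mu_0,X\rangle$ may be replaced by any function of $X$ with a finite fourth moment.

The argument shares two limitations with [1]. Its bounds depend polynomially on $1/\delta$. It also gains nothing from regularity beyond $\theta=\frac12$, since $\mathcal D(\lambda)\ge\lambda\mathcal D(1)$ for $\lambda\le1$. Treating smoother slope functions would require a finer comparison than (11).
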